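# Exact Logarithmic Regret of Thompson Sampling for the Repeated Newsvendor

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the regret of Thompson Sampling (TS) in the repeated newsvendor problem with censored demand, up to a bounded remainder. For Weibull demand and a Gamma prior, Chen, Qin, Xu, Zhu and Zhang (2025) give a frequentist bound of $\tilde O(\sqrt T)$. We prove that the regret equals $2K\ln T+O(1)$ for an explicit constant $K$. The best achievable coefficient is $K$, and the myopic Bayesian policy attains it. In particular, that policy stays within a constant of the Bayesian dynamic program at every horizon.

We then remove the parametric assumption. A nonparametric TS that needs no bound on demand has frequentist regret $O(\sqrt T)$ for every continuous demand distribution with finite mean. It adapts to the behavior of the distribution near the critical quantile. When the density there is positive, its regret is asymptotically twice the optimum for *uncensored* data, and its greedy Kaplan–Meier counterpart attains that optimum. The main tool is that the orders of these two policies are stopping times when demands are revealed by increasing size rather than by date.

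## 1 Introduction

A retailer who restocks a perishable product in each period records sales, not demand. Every order therefore plays two roles:

1. **Exploration:** it determines how much of the demand distribution can be seen.
2. **Exploitation:** it determines the overage and stock-out costs of the period.

Chen, Qin, Xu, Zhu and Zhang (2025), cited below as Chen et al. (2025), study how TS handles these roles. Their main theorem bounds its frequentist regret by $\tilde O(\sqrt T)$ for Weibull demand with known shape.

Three questions remain. How fast does the regret of TS actually grow? Can another policy do better? Does a frequentist guarantee need a parametric model? We answer all three.

### 1.1 Main Contributions

#### 1.1.1 Exact Regret under Weibull Demand

**Rate and constant.** For the algorithm of Chen et al. (2025) with a fixed prior, the regret is $2K(\theta_\star)\ln T+O(1)$ at every parameter $\theta_\star$ (Theorem 1). The prior need not depend on the horizon, and our only condition on it is necessary for finite regret.

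**A matching lower bound.** Averaged over a regular prior, every policy has regret at least $\bar K\ln T-O(1)$, where $\bar K$ is the prior mean of $K$ (Theorem 2). Under a Gamma prior, the myopic policy matches this up to a constant. Posterior sampling thus doubles the leading term.

#### 1.1.2 Frequentist Regret under General Demand

**One algorithm for all regimes.** TS with the censored Bayesian bootstrap has regret $O(\sqrt T)$ in general and $O(\ln T)$ under a positive density. Under margin conditions it has the intermediate polynomial rates (Theorem 3). It is told neither the regime nor an upper bound on demand.

**Censoring costs nothing to first order.** We find the exact coefficient of $\ln T$ for this algorithm and for the greedy Kaplan–Meier (KM) policy. The latter coefficient cannot be improved, in the local minimax sense, even by observing lost sales (Proposition 1).

**A distribution-free identity.** These results follow from a formula for the cumulative squared error in service level. Its leading term is the same for all continuous demand distributions (Theorem 4).

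### 1.2 Related Work

**Bayesian Dynamic Programming.** The Weibull–Gamma model goes back to Braden and Freimer (1991) and Lariviere and Porteus (1999). Besbes, Chaneton and Moallemi (2022) show by bounds and exact computation that the myopic optimality gap is often negligible. To our knowledge, the available bounds grow with the horizon, while ours does not. Chuang and Kim (2023) show that the gap can be large when parameter uncertainty is high. This is consistent with our result, whose constant depends on the prior.

**Nonparametric Learning with Censored Demand.** The rates $\sqrt T$ and $\ln T$ are known for other algorithms. Huh and Rusmevichientong (2009) obtain both by gradient descent, given a bound on the optimal order and a different step size for each rate. Besbes and Muharremoglu (2013) establish the minimax order $\ln T$ under a separation condition. With bounded stationary demand, the adaptive method of X. Chen, Lyu, Yuan and Zhou (2025) gives $O(\sqrt{T\ln T})$, and $O(\ln^2T)$ under a global density bound.

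For uncensored samples, Z. Chen and Ma (2024) identify the spectrum of rates that we recover under censoring. Efficient logarithmic constants appear in the adaptive stochastic approximation of Lai and Robbins (1979), as almost sure limits in a regression model.

The closest work on KM policies is Huh, Levi, Rusmevichientong and Orlin (2011). They prove almost sure convergence for discrete demand, without a rate, and report experiments suggesting convergence more generally. Ganchev et al. (2009) give KM confidence bounds under adaptive censoring on a discrete support. Classical KM bounds assume i.i.d. censoring, an obstacle noted by Zhang, Wang and Luo (2026).

**Regret Analysis of Thompson Sampling.** Following Chen et al. (2025), Mukherjee, Pham, Pibernik and Xu (2026) prove an $\tilde O(\sqrt T)$ Bayesian regret bound for bounded demand. Our upper bounds are frequentist and allow unbounded demand.

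We borrow several ingredients:

- The observation that stock-outs push TS upward is due to Chen et al. (2025). Lemma 1 quantifies it.
- The martingale description of the Gamma posterior appears in Chuang and Kim (2023).
- The censored Bayesian bootstrap is due to Lo (1993). Riou and Honda (2020) use an uncensored version for bandits.
- The KM martingale under independent censoring is classical (Gill 1980).
- Lemma 5 is a continuum form of the counting argument used for bandits (Russo and Van Roy 2014).
- Our lower bounds follow the van Trees method (Gill and Levit 1995), applied to the newsvendor by Besbes and Muharremoglu (2013). Like Keskin and Zeevi (2014), we bound information in terms of regret.

The factor two reflects the familiar fact that a posterior draw has twice the mean squared error of the posterior mean.

## 2 Model Setup and Algorithms

### 2.1 Repeated Newsvendor Model

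Demands $D_1,D_2,\dots\ge0$ are i.i.d. with distribution function $F$, survival function $S=1-F$ and finite mean $\mu$. In period $t$, a policy $\pi$ chooses $y_t\ge0$ from past observations and independent randomness. It pays $h(y_t-D_t)^++p(D_t-y_t)^+$, where $h,p>0$, and observes
$$Y_t=D_t\wedge y_t,\qquad \delta_t=\mathbf 1\{D_t<y_t\}.$$

Put $\gamma=p/(h+p)$, $\bar\gamma=1-\gamma$ and $c=\ln(1/\bar\gamma)$. The order $y_\star=\min\{y:F(y)\ge\gamma\}$ is optimal. The excess expected cost of ordering $y$ is
$$r(y)=(h+p)\int_{y_\star}^y(F(x)-\gamma)\,dx.\tag{1}$$

**Definition 1.** The regret is $\operatorname{Regret}(T,\pi,F)=\sum_{t=1}^T\mathbb E\,r(y_t)$. In a parametric model we write $\theta$ in place of $F_\theta$. For a prior density $\rho$,
$$\operatorname{BayesRegret}(T,\pi,\rho)=\int\operatorname{Regret}(T,\pi,\theta)\rho(\theta)\,d\theta.$$

### 2.2 Preliminaries

**Weibull Demand and Posterior Update.** Let $F_\theta(x)=1-e^{-\theta x^k}$ with $k>0$ known, so that $y_\star=(c/\theta)^{1/k}$. A Gamma prior with shape $\alpha_0$ and rate $\beta_0$ gives the posterior $\operatorname{Gamma}(\alpha_t,\beta_t)$, where
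$$N_t=\sum_{s\le t}\delta_s,\qquad\alpha_t=\alpha_0+N_t,\qquad\beta_t=\beta_0+\sum_{s\le t}Y_s^k.$$

**A Martingale Inequality.** Let $M$ be a square-integrable martingale starting at zero, either in discrete time or a compensated sum of jumps in continuous time. For $q\ge2$,
$$\mathbb E\sup_x|M_x|^q\le C_q\,\mathbb E\Big[\langle M\rangle_\infty^{q/2}+\sum_x|M_x-M_{x-}|^q\Big],\tag{2}$$
where $\langle M\rangle$ is the predictable quadratic variation (Burkholder 1973; Marinelli and Röckner 2014). We write $\|\cdot\|_q$ for the $L^q$ norm.

### 2.3 Algorithm: Thompson Sampling and Its Myopic Counterpart

Throughout the paper, $\tau=1$ denotes a sampling policy and $\tau=0$ its greedy counterpart.

> **Algorithm 1.** *Input:* $\alpha_0,\beta_0>0$. In period $t$:
>
> - **TS ($\tau=1$):** draw $\theta_t\sim\operatorname{Gamma}(\alpha_{t-1},\beta_{t-1})$ and order $y_t=(c/\theta_t)^{1/k}$.
> - **Myopic ($\tau=0$):** order the predictive $\gamma$-quantile $y_t=[\beta_{t-1}(e^{c/\alpha_{t-1}}-1)]^{1/k}$.
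>
> Then observe $(Y_t,\delta_t)$ and update $(\alpha_t,\beta_t)$.

## 3 Exact Regret Analysis for Weibull Demand

Define
$$K(\theta)=\frac{hc}{2k\gamma}\Big(\frac c\theta\Big)^{1/k}.$$

**Theorem 1.** *Fix $a>1/k$. There is $C=C(k,\gamma,a)$ such that, for all $\alpha_0\ge a$, $\beta_0>0$, $\theta_\star>0$ and $T\ge1$, Algorithm 1 satisfies*
$$\big|\operatorname{Regret}(T,\pi,\theta_\star)-(1+\tau)K(\theta_\star)\ln T\big|\le C\,K(\theta_\star)\,(1+\alpha_0+b+|\ln b|)^C,$$
*where $b=\theta_\star\beta_0$.*

The condition $\alpha_0>1/k$ is necessary for TS, since otherwise $\mathbb E y_1=\infty$. Chen et al. (2025) require $\alpha_0$ to grow at least like $\ln T$. For $\alpha_0$ of that order, Theorem 1 gives polylogarithmic regret.

The proof has three key steps. In this section, $C$ depends only on $k,\gamma,a$ and the order of the moment considered. The symbol $O^*(g)$ denotes a quantity bounded in absolute value by $C\lambda_t^Cg$, where
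$$\lambda_t=1+\alpha_0+b+\ln(e+t/b).$$

The variables $X_t=\theta_\star D_t^k$ are i.i.d. standard exponentials. Put
$$B_t=\theta_\star\beta_t,\qquad x_t=B_t/\alpha_t,\qquad v_t=(y_t/y_\star)^k.$$
Both policies satisfy $v_t=x_{t-1}W_t$. Given the past, $W_t$ has the law of $W^{(\alpha)}$ at $\alpha=\alpha_{t-1}$, where
$$W^{(\alpha)}=\begin{cases}\alpha/G,\quad G\sim\operatorname{Gamma}(\alpha,1),&\tau=1,\\ (\alpha/c)(e^{c/\alpha}-1),&\tau=0.\end{cases}$$

### 3.1 Key Step 1: Growth of the Uncensored Count

In a censored period $s$,
$$B_s=B_{s-1}+cv_s=B_{s-1}\,(1+cW_s/\alpha_{s-1}).\tag{3}$$
So $B_s$ grows geometrically while $\alpha_s$ stays small. But $B_t\le b+\sum_{s\le t}X_s$, which forces $\alpha_t$ to grow almost linearly.

**Lemma 1.** *For $t\ge1$ and $q\ge1$, $\ \|t/\alpha_t\|_q\le C\ln(e+t/b)$.*

The proof is in Appendix A.1.

### 3.2 Key Step 2: Quadratic Expansion of the One-Period Regret

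Substituting $x=y_\star s^{1/k}$ in (1) gives
$$r(y_t)=\gamma K(\theta_\star)\,\ell(v_t),\qquad \ell(v)=\frac2c\int_1^v\big(1-e^{-c(s-1)}\big)s^{1/k-1}\,ds.\tag{4}$$
Near $1$ we have $\ell(v)=(v-1)^2+O(|v-1|^3)$. Let $\nu=\max\{3,\lceil1/k\rceil\}$.

**Lemma 2.** *For $\alpha\ge a$, $x>0$ and $W=W^{(\alpha)}$:*

1. $\big|\mathbb E[1-e^{-cxW}]-\gamma\big|\le C(|x-1|+\alpha^{-1/2})$;
2. $\big|\mathbb E\,\ell(xW)-(x-1)^2-\tau/\alpha\big|\le C(\alpha^{-3/2}+|x-1|^3+|x-1|^\nu)$.

The proof is in Appendix A.2. Part 2 separates the estimation error $(x-1)^2$ from the sampling cost $\tau/\alpha$.

### 3.3 Key Step 3: Exact Size of the Estimation Error

Let $M_t=\sum_{s\le t}(\theta_\star Y_s^k-\delta_s)$. Given the past and $u=\theta_\star y_s^k$, the $s$-th increment is $X_s\wedge u-\mathbf 1\{X_s<u\}$. It has mean zero and second moment
$$\int_0^u(x-1)^2e^{-x}dx+u^2e^{-u}=1-e^{-u}=F(y_s).$$
Hence, under *every* policy, $M$ is a martingale and
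$$\mathbb EM_t^2=\mathbb EN_t=\sum_{s\le t}\mathbb EF(y_s).\tag{5}$$

**Lemma 3.** *For $t\ge1$ and $q\ge2$,*
$$\|x_t-1\|_q=O^*(t^{-1/2}),\qquad\mathbb E(x_t-1)^2=\frac1{\gamma t}+O^*(t^{-3/2}),\qquad\mathbb E\frac1{\alpha_t}=\frac1{\gamma t}+O^*(t^{-3/2}).$$

*Proof.* We have $\langle M\rangle_t\le t$, and the increments are bounded in absolute value by $1+X_s$. So (2) gives $\|M_t\|_q\le C\sqrt t$. Also
$$\alpha_t(x_t-1)=M_t+b-\alpha_0.\tag{6}$$
The first claim follows from Lemma 1 and the Cauchy–Schwarz inequality.

Let $P_s$ be the probability that $\delta_s=1$ given the first $s-1$ periods. Then
$$\alpha_t-\gamma t=\alpha_0+\sum_{s\le t}(\delta_s-P_s)+\sum_{s\le t}(P_s-\gamma).$$
The first sum has $L^q$ norm at most $C\sqrt t$ by (2). Lemma 2(1) gives $|P_{s+1}-\gamma|\le C(|x_s-1|+\alpha_s^{-1/2})$. Using the first claim, Lemma 1, $|P_1-\gamma|\le1$ and $\lambda_s\le\lambda_t$, we obtain
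$$\|\alpha_t-\gamma t\|_q=O^*(\sqrt t).\tag{7}$$

By (6),
$$x_t-1-\frac{M_t}{\gamma t}=\frac{(\gamma t-\alpha_t)(x_t-1)+b-\alpha_0}{\gamma t},$$
and the right side has $L^2$ norm $O^*(1/t)$. By (5) and (7), $\mathbb EM_t^2=\gamma t+O^*(\sqrt t)$. This proves the second claim.

Finally, $\mathbb E|1/\alpha_t-1/(\gamma t)|\le\|\alpha_t-\gamma t\|_2\,\|1/\alpha_t\|_2/(\gamma t)=O^*(t^{-3/2})$. ∎

### 3.4 Putting the Steps Together

*Proof of Theorem 1.* Apply Lemma 2(2) conditionally on the first $t$ periods, and then Lemmas 1 and 3. For $t\ge1$,
$$\mathbb E\,\ell(v_{t+1})=\frac{1+\tau}{\gamma t}+O^*(t^{-3/2}).$$
Lemma 2(2) also gives $\mathbb E\,\ell(v_1)\le C(1+b)^\nu$. Since $\lambda_t\le C(1+\alpha_0+b+|\ln b|)\ln(e+t)$, the errors sum to at most $C(1+\alpha_0+b+|\ln b|)^C$. Sum over $t<T$ and use (4). ∎

### 3.5 Lower Bound and the Bayesian Dynamic Program

For a prior density $\rho$, put $\bar K=\int K(\theta)\rho(\theta)\,d\theta$. Call $\rho$ *regular* if $\bar K<\infty$ and the density
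$$w(\eta)=K(e^\eta)\rho(e^\eta)e^\eta/\bar K$$
is continuously differentiable on $\mathbb R$ with $I_0=\int_{w>0}(w')^2/w<\infty$.

**Theorem 2.** *For a regular prior there is $C=C(k,\gamma,I_0)$ such that every policy, including one that knows $T$ and $\rho$, satisfies*
$$\operatorname{BayesRegret}(T,\pi,\rho)\ge\bar K(\ln T-C).$$

The proof is in Appendix A.3. Regular priors can be supported in any open interval. So no policy improves on the coefficient $K(\theta)$ uniformly over an interval of parameters.

**Corollary 1.** *Let $\rho=\operatorname{Gamma}(\alpha_0,\beta_0)$ with $\alpha_0>1/k$, and run Algorithm 1 with this prior. The optimal Bayesian regret is $\bar K\ln T+O(1)$. The expected cost of the myopic policy exceeds the optimum by $O(1)$, and that of TS exceeds it by $\bar K\ln T+O(1)$.*

*Proof.* Here $w$ is the density of the logarithm of a $\operatorname{Gamma}(\alpha_0-1/k,\beta_0)$ variable. So $I_0=\alpha_0-1/k$, and Theorem 2 applies. Under $w$, both $b$ and $|\ln b|$ have all moments. The remainder in Theorem 1 is therefore integrable against $\rho$, and integrating gives the claims. ∎

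## 4 Extension to General Demand Distributions

We now assume only that $F$ has no atoms and has finite mean.

### 4.1 Sampling the Kaplan–Meier Curve

Let $R_t(x)=\#\{s<t:Y_s\ge x\}$ be the number of past observations at risk at level $x$. Let $m_t=\max_{s<t}Y_s$, with $m_1=0$.

> **Algorithm 2.** *Input:* any first order $y_0>0$. In period $t$:
>
> 1. For each $s<t$ with $\delta_s=1$, put $n=R_t(Y_s)$ and choose a hazard $\xi_{t,s}$.
>    - **TS ($\tau=1$):** draw $\xi_{t,s}\sim\operatorname{Beta}(1,n-1)$ independently, with $\xi_{t,s}=1$ if $n=1$.
>    - **Greedy KM ($\tau=0$):** set $\xi_{t,s}=1/n$.
> 2. Form $\tilde S_t(x)=\prod_{s<t:\ \delta_s=1,\ Y_s\le x}(1-\xi_{t,s})$ and $\sigma_t=\inf\{x:\tilde S_t(x)\le\bar\gamma\}$, with $\inf\emptyset=\infty$.
> 3. Order $y_t=\min\{\sigma_t,\ 2m_t+y_0\}$.

For $\tau=1$, $\tilde S_t$ is a draw from the censored Bayesian bootstrap, the noninformative limit of the conjugate nonparametric posterior (Lo 1993). If $\sigma_t$ is finite, then $\sigma_t\le m_t$. The order $2m_t+y_0$ is therefore used only when the curve never reaches $\bar\gamma$.

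Put $J=\ln(e+\mu/y_0)$. In this section, $C$ depends only on $\gamma$, and subscripts show any further dependence.

**Theorem 3.** *Both versions of Algorithm 2 satisfy the following.*

**(a)** *For all $T\ge1$,*
$$\operatorname{Regret}(T,\pi,F)\le C(h+p)\big(\mu\sqrt{JT}+(\mu+y_0)J\big).$$

**(b)** *Suppose $|y-y_\star|\le A|F(y)-\gamma|^\kappa$ near $y_\star$, for some $A>0$ and $\kappa\in(0,1]$. Then the regret is $O(T^{(1-\kappa)/2})$ if $\kappa<1$, and $O(\ln T)$ if $\kappa=1$.*

**(c)** *Suppose $F$ has derivative $f_\star>0$ at $y_\star$. Then*
$$\operatorname{Regret}(T,\pi,F)=(1+\tau)K_{\rm np}\ln T+o(\ln T),\qquad K_{\rm np}=\frac{(h+p)\gamma\bar\gamma}{2f_\star}.$$
*The remainder is $O(1)$ if $F(y)=\gamma+f_\star(y-y_\star)+O(|y-y_\star|^{1+\zeta})$ for some $\zeta\in(0,1]$.*

The condition in (b) is the clustering condition of Z. Chen and Ma (2024), with $\kappa=1/(\beta+1)$ in their notation. The rates in (b) are the sums of their optimal one-period rates for uncensored samples. Appendix A.6 extends (a) to distributions with atoms when $T$ is known.

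Theorem 3 follows from a statement about the error in service level, $\Delta_t=F(y_t)-\gamma$.

**Theorem 4.** *For every atomless $F$ with finite mean, every $T\ge1$ and every $q>2$,*
$$\Big|\sum_{t=1}^T\mathbb E\Delta_t^2-(1+\tau)\gamma\bar\gamma\ln T\Big|\le CJ,\qquad\sum_{t=1}^\infty\mathbb E|\Delta_t|^q\le C_qJ.$$

In particular, $F(y_t)\to\gamma$ almost surely. The next result shows that $K_{\rm np}$ is the right benchmark.

**Proposition 1.** *Suppose $F$ has a continuous positive density near $y_\star$. For small $|\eta|$, define $F_\eta$ by $dF_\eta/dF=(\gamma+\eta)/\gamma$ on $[0,y_\star]$ and $(\bar\gamma-\eta)/\bar\gamma$ on $(y_\star,\infty)$. Even if policies observe all demands,*
$$\lim_{\epsilon\downarrow0}\ \liminf_{T\to\infty}\ \inf_\pi\sup_{|\eta|\le\epsilon}\frac{\operatorname{Regret}(T,\pi,F_\eta)}{\ln T}\ge K_{\rm np}.$$

This is the classical efficiency bound for a quantile, written as a regret bound. Appendix A.5 gives the proof.

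### 4.2 Regret Analysis

Fix $T$. All sums over $t$ run up to $T$.

#### Step 1: Orders Are Stopping Times in the Demand Level

Generate the hazards as $\xi_{t,s}=\xi(R_t(D_s),U_{t,s})$, where the $U_{t,s}$ are independent uniforms and $\xi(n,\cdot)$ is the quantile function of the law in Algorithm 2. Write $\phi_q(n)=\mathbb E\,\xi(n,U)^q$. This equals $\Gamma(1+q)\Gamma(n)/\Gamma(n+q)$ for TS and $n^{-q}$ for greedy KM. Thus, for $n\ge1$,
$$\phi_1(n)=\frac1n,\qquad\Big|n\phi_2(n)-\frac{1+\tau}n\Big|\le\frac2{n^2},\qquad\phi_q(n)\le C_qn^{-q}.\tag{8}$$

Attach the mark $U_s=(U_{t,s})_{t\le T}$ to $D_s$. Let $\mathcal G_x$ reveal, for all $s\le T$, whether $D_s\le x$, and the pair $(D_s,U_s)$ if so. We use the usual augmentation of this filtration, which is indexed by the demand level $x$.

Let $\Lambda=-\ln S$, so that $d\Lambda=dF/S$. The pairs $(D_s,U_s)$ are independent. Hence the point mass at $(D_s,U_s)$ has $\mathcal G$-compensator $\mathbf 1\{x\le D_s\}\,\Lambda(dx)\,du$. This is the standard compensator of a single marked jump (Andersen et al. 1993, Chapter II).

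Let $\mathcal P_t$ be the set of pairs $(D_s,\xi_{t,s})$ with $s<t$ and $\delta_s=1$. Define
$$Z_t(x)=\frac{\tilde S_t(x)}{S(x\wedge m_t)}.$$

**Lemma 4.** *The variables $\sigma_t,m_t,y_t$ are $\mathcal G$-stopping times, and $R_t$ is $\mathcal G$-predictable. For every predictable $H\ge0$ and every $q\ge1$,*
$$\mathbb E\sum_{(x,\xi)\in\mathcal P_t}H(x)\xi^q=\mathbb E\int_0^{m_t}H\,R_t\,\phi_q(R_t)\,d\Lambda.\tag{9}$$
*On any interval $[0,x']$ with $S(x')>0$, $Z_t$ is a bounded martingale starting at $1$, and*
$$\langle Z_t\rangle(x)=\int_0^{x\wedge m_t}Z_t(u-)^2R_t(u)\,\phi_2(R_t(u))\,\Lambda(du).\tag{10}$$

*Proof.* Almost surely the demands are distinct and $D_s\ne y_s$. So we may read $\delta_s=1$ as $D_s\le y_s$.

We use induction on $t$. Suppose $y_s$ is a stopping time for each $s<t$. Each $D_s$ is a stopping time, and hence so are $Y_s$, $m_t$ and $2m_t+y_0$. The process $R_t$ is adapted and left-continuous, so it is predictable.

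The event $\{D_s\le x\wedge y_s\}$ belongs to $\mathcal G_x$. On this event, $\mathcal G_x$ determines both $R_t(D_s)$ and $U_{t,s}$. Thus $\tilde S_t$ is adapted. It is also right-continuous and nonincreasing, so
$$\{\sigma_t\le x\}=\{\tilde S_t(x)\le\bar\gamma\}\in\mathcal G_x.$$
Therefore $\sigma_t$ and $y_t$ are stopping times, which completes the induction.

Since $\mathbf 1\{x\le y_s\}$ is predictable, the points $(D_s,U_{t,s})$ with $s<t$ and $D_s\le y_s$ have compensator
$$\sum_{s<t}\mathbf 1\{x\le y_s\}\mathbf 1\{x\le D_s\}\,\Lambda(dx)\,du=R_t(x)\,\Lambda(dx)\,du.$$
This gives (9).

Because $1/S=e^\Lambda$ is continuous, the product rule gives
$$Z_t(x)=1+\int_0^{x\wedge m_t}Z_t(u-)\,\Lambda(du)-\sum_{(u,\xi)\in\mathcal P_t,\ u\le x}Z_t(u-)\,\xi.$$
As $n\phi_1(n)=1$, the integral is the compensator of the sum. Also $0\le Z_t\le1/S(x')$ on $[0,x']$. So $Z_t$ is a bounded martingale there. Since $\Lambda$ is continuous, its predictable variation is (10). ∎

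Lemma 4 lets us evaluate the estimation error at the data-dependent order by optional stopping. No union bound is needed, so no logarithmic factor is lost.

#### Step 2: Counting Observations in Calendar Time

Let $\bar x=\min\{x:S(x)=\bar\gamma/2\}$. Then $y_\star\le\bar x$, and $\bar x\le2\mu/\bar\gamma$ by Markov's inequality. Define the stopping time $w_t=y_t\wedge m_t\wedge\bar x$.

**Lemma 5.** *For $0<x\le\bar x$ and $j>0$,*
$$\sum_t\mathbb E\big[R_t(x)^{-j};\,x\le w_t\big]=\frac1{S(x)}\,\mathbb E\sum_{1\le n<R_{T+1}(x)}n^{-j}.$$

*Proof.* We have $\{x\le w_t\}=\{y_t\ge x,\ R_t(x)\ge1\}$ and
$$R_{t+1}(x)-R_t(x)=\mathbf 1\{y_t\ge x\}\mathbf 1\{D_t\ge x\}.$$
The demand $D_t$ is independent of $(y_t,R_t(x))$. So the $t$-th term equals
$$S(x)^{-1}\,\mathbb E\big[(R_{t+1}(x)-R_t(x))R_t(x)^{-j};\,R_t(x)\ge1\big].$$
Summing over $t$ counts each value $1\le n<R_{T+1}(x)$ exactly once. ∎

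Consequently, for $j>1$ and any deterministic $g\ge0$,
$$\sum_t\mathbb E\int_0^{w_t}g\,R_t^{-j}\,d\Lambda\le C_j\int g\,dF.\tag{11}$$

Now put
$$V_t=\int_0^{w_t}\frac{d\Lambda}{R_t},\qquad\varepsilon_t=Z_t(w_t)-1,\qquad\varepsilon_t^*=\sup_{x\le w_t}|Z_t(x)-1|.$$
Each period falls into exactly one of three cases.

- **Regular:** $\mathsf A_t=\{\sigma_t\le\bar x\}$. Here $y_t=w_t=\sigma_t$.
- **High:** $\mathsf H_t=\{\sigma_t>\bar x,\ m_t\ge\bar x\}$. Here $w_t=\bar x$ and $\varepsilon_t>1$.
- **Low:** $\mathsf L_t=\{\sigma_t>\bar x,\ m_t<\bar x\}$. Here $\sigma_t=\infty$ and $y_t=2m_t+y_0$.

On $\mathsf A_t$, let $\omega_t=\bar\gamma-\tilde S_t(\sigma_t)$ be the overshoot, and set $\omega_t=0$ elsewhere. The overshoot is nonnegative and at most the hazard $\xi$ at $\sigma_t$. Since $S(y_t)=\bar\gamma-\Delta_t$,
$$(\bar\gamma-\Delta_t)\,\varepsilon_t=\Delta_t-\omega_t\quad\text{on }\mathsf A_t.\tag{12}$$

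**Lemma 6.** *For $q>2$,*
$$\sum_t\mathbb E\big[V_t^{q/2}+(\varepsilon_t^*)^q+\omega_t^q\big]\le C_q,\qquad\sum_t\mathbb E\big[\omega_t^{13/6}|\Delta_t|^{-3/4};\mathsf A_t\big]\le C,\qquad\sum_t\mathbb P(\mathsf A_t^c)\le CJ.$$

*Proof.* Since $\Lambda(\bar x)=\ln(2/\bar\gamma)$, Jensen's inequality gives $V_t^{q/2}\le C_q\int_0^{w_t}R_t^{-q/2}d\Lambda$. The expectations are summable by (11).

By (8), (9) and (11) with $j=q-1$,
$$\sum_t\mathbb E\sum_{(x,\xi)\in\mathcal P_t,\ x\le w_t}g(x)\xi^q\le C_q\int g\,dF.\tag{13}$$
Taking $g=1$ bounds $\sum_t\mathbb E\omega_t^q$. Taking $q=13/6$ and $g=|F-\gamma|^{-3/4}$ gives the second claim, because $\int g\,dF=\int_0^1|u-\gamma|^{-3/4}du<\infty$.

On $[0,\bar x]$ we have $Z_t\le2/\bar\gamma$. Hence $\langle Z_t\rangle(w_t)\le CV_t$, and the jump of $Z_t$ at a point $(x,\xi)$ is at most $C\xi$. Apply (2) to $Z_t-1$ stopped at $w_t$. The bound on $V_t$ and (13) then give $\sum_t\mathbb E(\varepsilon_t^*)^q\le C_q$. In particular, $\sum_t\mathbb P(\mathsf H_t)\le\sum_t\mathbb E(\varepsilon_t^*)^3\le C$.

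On $\mathsf L_t\cap\{D_t>\bar x\}$, either $m_{t+1}\ge\bar x$, after which no low period occurs, or $m_{t+1}+y_0\ge2(m_t+y_0)$. This event therefore occurs at most $1+\log_2(1+\bar x/y_0)$ times. Its probability is $\mathbb P(\mathsf L_t)\bar\gamma/2$, so $\sum_t\mathbb P(\mathsf L_t)\le CJ$. ∎

By (12), $|\Delta_t|\le\varepsilon_t^*+\omega_t$ on $\mathsf A_t$. Elsewhere $|\Delta_t|\le1$. Lemma 6 thus proves the second claim of Theorem 4:
$$\sum_t\mathbb E|\Delta_t|^q\le C_qJ\qquad(q>2).\tag{14}$$

#### Step 3: The Exact Second Moment

We prove the first claim of Theorem 4 in three parts.

*From $\Delta_t$ to $\varepsilon_t$.* On $\mathsf A_t$, (12) gives
$$|\Delta_t^2-\bar\gamma^2\varepsilon_t^2|\le2|\Delta_t|\varepsilon_t^2+\omega_t^2+2\omega_t|\Delta_t|.$$
The first term on the right is at most $2(|\Delta_t|^3+|\varepsilon_t|^3)$. If $\omega_t\le|\Delta_t|^{3/2}$, the other two terms total at most $3|\Delta_t|^{5/2}$. Otherwise $|\Delta_t|<\omega_t^{2/3}$, and they total at most
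$$3\omega_t^{5/3}\le3\omega_t^{13/6}|\Delta_t|^{-3/4}.$$
Off $\mathsf A_t$, both $|\Delta_t|$ and $|\varepsilon_t|$ are at most $C$. Lemma 6 and (14) yield
$$\sum_t\mathbb E\Delta_t^2=\bar\gamma^2\sum_t\mathbb E\varepsilon_t^2+O(J).\tag{15}$$

*From $\varepsilon_t$ to the risk counts.* Optional stopping gives $\mathbb E\varepsilon_t^2=\mathbb E\langle Z_t\rangle(w_t)$. By (8) and (10),
$$\big|\langle Z_t\rangle(w_t)-(1+\tau)V_t\big|\le C\varepsilon_t^*V_t+C\int_0^{w_t}R_t^{-2}\,d\Lambda.$$
Since $\varepsilon_t^*V_t\le(\varepsilon_t^*)^3+V_t^{3/2}$, Lemma 6 and (11) bound the sum of the expected errors by $C$.

For every integer $R\ge0$ we have $|\sum_{1\le n<R}1/n-\ln(1+R)|\le1$. Lemma 5 with $j=1$ therefore gives
$$\sum_t\mathbb E\varepsilon_t^2=(1+\tau)\int_0^{\bar x}\mathbb E\ln(1+R_{T+1}(x))\,\frac{dF(x)}{S(x)^2}+O(1).\tag{16}$$

*Evaluating the risk counts.* Let $Q=\sum_t|\Delta_t|^3$, so that $\mathbb EQ\le CJ$. Fix $x$ with $d=|F(x)-\gamma|>0$.

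If $F(x)>\gamma$, every period with $y_t\ge x$ has $|\Delta_t|\ge d$. Hence $R_{T+1}(x)\le Q/d^3$.

If $F(x)<\gamma$, at most $Q/d^3$ periods have $y_t<x$. With $n_x=\#\{t\le T:D_t\ge x\}$, it follows that
$$1+R_{T+1}(x)\le1+n_x\le(1+R_{T+1}(x))(1+Q/d^3).$$
The variable $n_x$ is binomial with success probability at least $\bar\gamma$, so $\mathbb E(1+n_x)^{-1}\le1/((T+1)\bar\gamma)$. By Jensen's inequality,
$$\ln((T+1)\bar\gamma)\le\mathbb E\ln(1+n_x)\le\ln(T+1).$$

Applying Jensen's inequality to $\ln(1+Q/d^3)$, we obtain in both cases
$$\big|\mathbb E\ln(1+R_{T+1}(x))-\mathbf 1\{F(x)<\gamma\}\ln T\big|\le C+\ln(1+CJ/d^3).$$
Substitute $u=F(x)$ in (16). The error integrates to $O(J)$, and $\int_0^\gamma(1-u)^{-2}du=\gamma/\bar\gamma$. Thus
$$\sum_t\mathbb E\varepsilon_t^2=(1+\tau)\frac\gamma{\bar\gamma}\ln T+O(J).$$
Together with (15), this proves Theorem 4. ∎

#### Step 4: Putting the Steps Together

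Orders are unbounded, so the cost of irregular periods needs its own estimate. It is proved in Appendix A.4.

**Lemma 7.** $\sum_t\mathbb E[r(y_t);\mathsf A_t^c]\le C(h+p)(\mu+y_0)J$.

*Proof of Theorem 3.* By Lemma 7, it remains to treat regular periods, in which $y_t\le\bar x$.

Algorithm 2 does not depend on $T$, so Theorem 4 gives $\sum_{n<t\le2n}\mathbb E\Delta_t^2\le CJ$ for all $n\ge1$. Hölder's inequality on dyadic blocks then gives, for $0\le\kappa<1$,
$$\sum_{t\le T}\mathbb E|\Delta_t|^{1+\kappa}\le C_\kappa J^{(1+\kappa)/2}\,T^{(1-\kappa)/2}.\tag{17}$$
By (1), $r(y_t)\le(h+p)|y_t-y_\star||\Delta_t|$.

(a) Use $|y_t-y_\star|\le\bar x\le2\mu/\bar\gamma$ and (17) with $\kappa=0$.

(b) Outside the given neighborhood, $|F-\gamma|$ is bounded away from zero by monotonicity. So the assumed inequality holds on all of $[0,\bar x]$ after enlarging $A$. Use (17) if $\kappa<1$, and Theorem 4 if $\kappa=1$.

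(c) For each $\epsilon>0$ there is $C_{\epsilon,F}$ such that, on $[0,\bar x]$,
$$\Big|\frac{r(y)}{h+p}-\frac{(F(y)-\gamma)^2}{2f_\star}\Big|\le\epsilon(F(y)-\gamma)^2+C_{\epsilon,F}|F(y)-\gamma|^3.$$
Near $y_\star$, this follows from (1) and differentiability. Elsewhere it holds because $|F-\gamma|$ is bounded away from zero. Sum over regular periods, use Theorem 4 and $\sum_t\mathbb P(\mathsf A_t^c)\le CJ$, and let $\epsilon\downarrow0$.

Under the stronger expansion of $F$, the right side can be replaced by $C_F|F(y)-\gamma|^{2+\zeta}$. These errors have a bounded sum by (14). ∎

## 5 Numerical Comparison of the Constants

For Weibull demand, $f_\star=kc\bar\gamma/y_\star$, and therefore
$$\frac{K_{\rm np}}K=\frac{\gamma^2}{\bar\gamma c^2}=\Big(\frac{\sinh(c/2)}{c/2}\Big)^2.$$
The table lists the coefficient of $\ln T$, in units of $K$, at the service levels used by Chen et al. (2025). The entries are evaluated from the formulas, not simulated.

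| Service level $\gamma$ | Weibull myopic | Weibull TS | Greedy KM | Bootstrap TS |
|---|---|---|---|---|
| 50% | 1 | 2 | 1.04 | 2.08 |
| 90% | 1 | 2 | 1.53 | 3.06 |
| 98% | 1 | 2 | 3.14 | 6.28 |

The ratio increases with $\gamma$ and is below $2$ for $\gamma\le0.94$. In that range, greedy KM eventually outperforms Weibull TS on Weibull demand, without knowing the family.

Chen et al. (2025) report simulations at $T=600$ that favor TS over the myopic policy. Theorem 1 shows that, for a fixed instance and prior, the ranking is the opposite for all large $T$. It does not decide the ranking at a given moderate horizon.

## 6 Conclusions

Under censored Weibull demand, TS has logarithmic regret with exactly twice the optimal coefficient. The same factor appears without a parametric model, where greedy KM is as efficient to first order as a policy that sees all lost sales. In both settings, ordering near the critical quantile already supplies the information needed for first-order optimality.

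We have not optimized the constants in the remainders. Two natural next steps are to treat proper nonparametric priors and to extend the stopping-time argument to inventory that carries over between periods.

## References

- Andersen, P. K., Borgan, Ø., Gill, R. D., and Keiding, N. (1993). *Statistical Models Based on Counting Processes*. Springer.
- Besbes, O., Chaneton, J. M., and Moallemi, C. C. (2022). The exploration-exploitation trade-off in the newsvendor problem. *Stochastic Systems* 12(4).
- Besbes, O., and Muharremoglu, A. (2013). On implications of demand censoring in the newsvendor problem. *Management Science* 59(6).
- Braden, D. J., and Freimer, M. (1991). Informational dynamics of censored observations. *Management Science* 37(11).
- Burkholder, D. L. (1973). Distribution function inequalities for martingales. *Annals of Probability* 1(1).
- Chen, L., Qin, H., Xu, Y., Zhu, R., and Zhang, W. (2025). Thompson sampling for repeated newsvendor. arXiv:2502.09900.
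- Chen, X., Lyu, J., Yuan, S., and Zhou, Y. (2025). Learning when to restart: Nonstationary newsvendor from uncensored to censored demand. arXiv:2509.18709.
- Chen, Z., and Ma, W. (2024). Survey of data-driven newsvendor: Unified analysis and spectrum of achievable regrets. arXiv:2409.03505.
- Chuang, Y.-T., and Kim, M. J. (2023). Bayesian inventory control: Accelerated demand learning via exploration boosts. *Operations Research* 71(5).
- Ganchev, K., Kearns, M., Nevmyvaka, Y., and Wortman Vaughan, J. (2009). Censored exploration and the dark pool problem. *UAI*. arXiv:1205.2646.
- Gill, R. D. (1980). *Censoring and Stochastic Integrals*. Mathematical Centre Tracts 124.
- Gill, R. D., and Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* 1.
- Huh, W. T., Levi, R., Rusmevichientong, P., and Orlin, J. B. (2011). Adaptive data-driven inventory control with censored demand based on Kaplan–Meier estimator. *Operations Research* 59(4).
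- Huh, W. T., and Rusmevichientong, P. (2009). A nonparametric asymptotic analysis of inventory planning with censored demand. *Mathematics of Operations Research* 34(1).
- Keskin, N. B., and Zeevi, A. (2014). Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. *Operations Research* 62(5).
- Lai, T. L., and Robbins, H. (1979). Adaptive design and stochastic approximation. *Annals of Statistics* 7(6).
- Lariviere, M. A., and Porteus, E. L. (1999). Stalking information: Bayesian inventory management with unobserved lost sales. *Management Science* 45(3).
- Lo, A. Y. (1993). A Bayesian bootstrap for censored data. *Annals of Statistics* 21(1).
- Marinelli, C., and Röckner, M. (2014). On maximal inequalities for purely discontinuous martingales in infinite dimensions. *Séminaire de Probabilités XLVI*.
- Mukherjee, S., Pham, A.-D., Pibernik, R., and Xu, Y. (2026). In-context learning for data-driven censored inventory control. arXiv:2605.14840.
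- Riou, C., and Honda, J. (2020). Bandit algorithms based on Thompson sampling for bounded reward distributions. *ALT*.
- Russo, D., and Van Roy, B. (2014). Learning to optimize via posterior sampling. *Mathematics of Operations Research* 39(4).
- Zhang, M., Wang, Y., and Luo, H. (2026). Optimal nonparametric dynamic pricing with censored demand and adversarial inventory. arXiv:2609.32949.

## A Appendix

### A.1 Proof of Lemma 1

Given the past, $W_s\ge1/2$ with probability at least $1/2$. For TS this is Markov's inequality applied to $G$, and for the myopic policy $W_s\ge1$. By the Azuma–Hoeffding inequality, at least $t/4$ of the first $t$ periods have $W_s\ge1/2$, except on an event of probability at most $e^{-t/8}$.

Outside that event, either $\alpha_t\ge t/8$, or at least $t/8$ of those periods are censored. In the second case, (3) and the monotonicity of $B_s$ and $\alpha_s$ give
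$$\ln\frac{B_t}b\ge\frac t8\ln\Big(1+\frac c{2\alpha_t}\Big)\ge\frac t{C\alpha_t},$$
where the last step uses $\alpha_t\ge a$.

With $\bar X_t=t^{-1}\sum_{s\le t}X_s$, we also have
$$\ln(B_t/b)\le\ln(1+t\bar X_t/b)\le\ln(1+t/b)+\bar X_t.$$
Hence $t/\alpha_t\le8+C\ln(1+t/b)+C\bar X_t$ outside the exceptional event. On that event, $t/\alpha_t\le t/a$. Both $\|\bar X_t\|_q$ and $te^{-t/(8q)}$ are bounded in $t$, which proves the lemma. ∎

### A.2 Proof of Lemma 2

From (4), for all $v\ge0$,
$$0\le\ell(v)\le C(1+v^{1/k}),\qquad|\ell(v)-(v-1)^2|\le C(|v-1|^3+|v-1|^\nu).\tag{18}$$
Write $d=x-1$.

**Case $\alpha\le4\nu$.** Part 1 holds because its left side is at most $1$. For TS,
$$\mathbb EW^{1/k}=\alpha^{1/k}\,\Gamma(\alpha-1/k)/\Gamma(\alpha),$$
which is bounded on $[a,4\nu]$. For the myopic policy, $W$ itself is bounded. So the left side of part 2 is at most $C(1+|d|^\nu)$. This suffices because $\alpha^{-3/2}$ is bounded below.

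**Case $\alpha>4\nu$.** We claim that
$$|\mathbb E(W-1)|\le\frac C\alpha,\qquad\Big|\mathbb E(W-1)^2-\frac\tau\alpha\Big|\le\frac C{\alpha^2},\qquad\|W-1\|_\nu\le\frac C{\sqrt\alpha}.\tag{19}$$
For the myopic policy, this follows from $0\le W-1\le C/\alpha$. For TS,
$$\mathbb E(W-1)=\frac1{\alpha-1},\qquad\mathbb E(W-1)^2=\frac{\alpha+2}{(\alpha-1)(\alpha-2)},$$
and $\|W-1\|_\nu\le\|G-\alpha\|_{2\nu}\|1/G\|_{2\nu}$. The $j$-th cumulant of $G$ is $(j-1)!\,\alpha$, so $\|G-\alpha\|_{2\nu}\le C\sqrt\alpha$. Also $\mathbb EG^{-2\nu}=\prod_{j=1}^{2\nu}(\alpha-j)^{-1}\le(2/\alpha)^{2\nu}$. This proves (19).

Now $xW-1=d+x(W-1)$. Part 1 follows from (19), since $v\mapsto1-e^{-cv}$ is $c$-Lipschitz and equals $\gamma$ at $1$.

For part 2, expanding the square and using Young's inequality gives
$$\big|\mathbb E(xW-1)^2-d^2-\tau/\alpha\big|\le C\Big(\frac{|d|+d^2}\alpha+\frac1{\alpha^2}\Big)\le C(|d|^3+\alpha^{-3/2}).$$
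For $j\in\{3,\nu\}$, (19) also gives $\mathbb E|xW-1|^j\le C(|d|^j+\alpha^{-3/2})$. Combining these bounds with (18) completes the proof. ∎

### A.3 Proof of Theorem 2

In this proof, $\eta=\ln\theta$ has density $w$, and expectations include $\eta$. Put $\ell_t=\mathbb E\,\ell(v_t)$ and $\Sigma_t=\sum_{s\le t}\ell_s$. By (4),
$$\operatorname{BayesRegret}(T,\pi,\rho)=\gamma\bar K\,\Sigma_T.$$
We may assume $\Sigma_T<\infty$. Let $z_t=\ln v_t=\eta+k\ln y_t-\ln c$, which equals $-\infty$ if $y_t=0$.

**A test function.** The function $z\mapsto\ell(e^z)$ equals $z^2g(z)$, with $g$ smooth and positive and $g(0)=1$. It is monotone on each side of zero. Hence $\min\{|z|,1\}\le C\sqrt{\ell(e^z)}$.

Take a smooth, compactly supported $\chi:\mathbb R\to[0,1]$ that equals $1$ near zero. Set $\psi(z)=\chi(z)\,z\sqrt{g(z)}$, with $\psi=\psi'=0$ at $-\infty$. Since $\psi'(0)=1$, for all $z\in[-\infty,\infty)$,
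$$\psi(z)^2\le\ell(e^z),\qquad|\psi'(z)-1|\le C\sqrt{\ell(e^z)},\qquad|1-e^{-ce^z}-\gamma|\le C\sqrt{\ell(e^z)}.\tag{20}$$

**An information inequality.** Consider the policy's random seed together with the first $t-1$ observations. Their likelihood ratio with respect to $\theta=1$ is
$$\mathcal L(\eta)=\exp\Big\{\eta N_{t-1}-(e^\eta-1)\sum_{s<t}Y_s^k\Big\},$$
so $\mathcal L'/\mathcal L=-M_{t-1}$.

Fix the seed and the observations, which fixes $y_t$. Integrate $\psi'(z_t)\mathcal L(\eta)w(\eta)$ by parts in $\eta$. There is no boundary term, because $\psi$ has compact support. Averaging over the seed and the observations gives
$$\mathbb E\psi'(z_t)=\mathbb E\big[\psi(z_t)\,(M_{t-1}-w'(\eta)/w(\eta))\big].$$

By (5) and $\mathbb E[M_{t-1}\mid\eta]=0$, the second factor has second moment $\mathbb EN_{t-1}+I_0$. The Cauchy–Schwarz inequality and (20) give $1-C\sqrt{\ell_t}\le\sqrt{\ell_t}\sqrt{\mathbb EN_{t-1}+I_0}$, that is,
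$$\ell_t\ge\big(C+\sqrt{\mathbb EN_{t-1}+I_0}\big)^{-2}.\tag{21}$$

**Extra information costs regret.** By (5) and the last bound in (20),
$$\mathbb EN_{t-1}\le\gamma t+C\sqrt{t\,\Sigma_{t-1}}.$$
So whenever $\Sigma_{t-1}\le\gamma^{-1}\ln t$, inequality (21) gives $1/\ell_t\le\gamma t+C\sqrt{t\ln(et)}$. Hence
$$\ell_t\ge\frac1{\gamma t}-Ct^{-3/2}\sqrt{\ln(et)}.\tag{22}$$

Let $t_0$ be the largest $t\in\{0,\dots,T\}$ with $\Sigma_t\ge\gamma^{-1}\ln(t+1)$. It exists because $t=0$ qualifies. Then (22) applies for $t_0+2\le t\le T$, and its error terms are summable. Therefore
$$\gamma\Sigma_T\ge\ln(t_0+1)+\sum_{t=t_0+2}^T\frac1t-C\ge\ln T-C'.\qquad∎$$

### A.4 Proof of Lemma 7

By (1), $r(y)\le(h+p)(y+\bar x)$. On $\mathsf L_t$ we have $y_t\le2\bar x+y_0$. Lemma 6 therefore bounds the contribution of low periods as claimed.

For high periods, note that $y_t\le2(\sigma_t\wedge m_t)+y_0$ and $\mathsf H_t\in\mathcal G_{\bar x}$. Let $x\ge\bar x$ satisfy $S(x)>0$. On $\{\sigma_t\wedge m_t>x\}$, the event $\mathsf H_t$ occurs and $Z_t(x)>\bar\gamma/S(x)$. The martingale property in Lemma 4 gives
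$$\mathbb P(\sigma_t\wedge m_t>x)\le\frac{S(x)}{\bar\gamma}\,\mathbb E[Z_t(x);\mathsf H_t]=\frac{S(x)}{\bar\gamma}\,\mathbb E[Z_t(\bar x);\mathsf H_t]\le\frac{2S(x)}{\bar\gamma^2}\,\mathbb P(\mathsf H_t).$$
If $S(x)=0$, then $m_t\le x$ almost surely, and the same bound holds.

Integrating over $x\ge\bar x$,
$$\mathbb E[\sigma_t\wedge m_t;\mathsf H_t]\le(\bar x+2\mu/\bar\gamma^2)\,\mathbb P(\mathsf H_t).$$
Sum over $t$, and use Lemma 6 and $\bar x\le2\mu/\bar\gamma$. ∎

### A.5 Proof of Proposition 1

Here $o(1)$ refers to $\epsilon\downarrow0$ and is uniform in $t$, $\pi$ and $|\eta|\le\epsilon$.

The optimal order $y(\eta)$ under $F_\eta$ satisfies
$$F(y(\eta))=\frac{\gamma^2}{\gamma+\eta}\quad(\eta\ge0),\qquad F(y(\eta))=1-\frac{\bar\gamma^2}{\bar\gamma-\eta}\quad(\eta\le0).$$
So $y(\cdot)$ is continuously differentiable near zero, with $y'(0)=-1/f_\star$.

Project $y_t$ onto $[y(\epsilon),y(-\epsilon)]$ and write the result as $y(\hat\eta_t)$. By convexity, projection does not increase the cost under any $F_\eta$ with $|\eta|\le\epsilon$. On this interval, each $F_\eta$ has density $(1+o(1))f_\star$. By (1), the one-period regret is therefore at least
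$$(1-o(1))\,\frac{h+p}{2f_\star}\,(\hat\eta_t-\eta)^2.$$

One uncensored demand has Fisher information $I(\eta)=1/((\gamma+\eta)(\bar\gamma-\eta))$. Give $\eta$ a continuously differentiable prior density on $[-\epsilon,\epsilon]$ that vanishes at the endpoints and has finite Fisher information $I_\epsilon$. The van Trees inequality (Gill and Levit 1995) states that any estimator based on $t-1$ samples satisfies
$$\mathbb E(\hat\eta_t-\eta)^2\ge\frac1{(t-1)\,\mathbb EI(\eta)+I_\epsilon}.$$
Since $\mathbb EI(\eta)=(1+o(1))/(\gamma\bar\gamma)$, the claim follows by summing over $t$, letting $T\to\infty$, and then letting $\epsilon\downarrow0$. ∎

### A.6 Demand Distributions with Atoms

Let $F$ be any distribution on $[0,\infty)$ with finite mean, and suppose $T$ is known. Run Algorithm 2 on
$$D_t'=D_t+(y_0/T)\,U_t',$$
where the retailer draws independent uniforms $U_t'$ on $[0,1]$.

The censored observation of $D_t'$ can be computed from that of $D_t$. If $D_t<y_t$, then $D_t$ is known. Otherwise $D_t'\ge y_t$.

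The law of $D_t'$ is atomless and has mean at most $\mu+y_0/T$. At every order, the costs under $D_t$ and $D_t'$ differ by at most $(h+p)y_0/T$. So the two regrets differ by at most $2(h+p)y_0$. The bound of Theorem 3(a) therefore holds for every demand distribution with finite mean, with a larger constant $C$. ∎
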